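\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\sf Exact convergence rates for nonexpansive iterations\\ via error bounds for rotating modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

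\begin{document}
\maketitle

\begin{abstract}
We study how fast the iterates of a nonexpansive operator on $\R^n$ approach its fixed points. Our tool is an error bound for \emph{rotating modes}, which are ellipses traversed at a constant frequency. Up to constants depending on $n$, it determines how long an orbit can remain at a given distance from the fixed point set. It is therefore necessary and sufficient for a power or logarithmic rate to hold uniformly on bounded sets. For operators definable in an $o$-minimal structure, averaged or not, we deduce that every convergent orbit converges at least linearly or has an exact rate, taken from a finite list attached to its limit. This includes the almost linear regime, where the logarithm of the reciprocal error is comparable to a definable regularly varying function. We also find the optimal rate for definable averaged operators with a prescribed definable Karamata regularity function. For $t(\ln(1/t))^a$ it is $\exp(-ck^p)$ with $1/p=1+\min\{2a,a+1\}$. Finally, we extend the classification to quasi-cyclic projection methods on definable convex sets. In the exponential cone example of Liu and Louren\c{c}o, the only rate slower than linear is $\exp(-\Theta(k^{1/3}))$.
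\end{abstract}

\section{Introduction}
Let $T:\R^n\to\R^n$ be nonexpansive for the Euclidean norm. We are concerned with the problem
\begin{equation}\label{eq:prob}
{\rm find}\ \ x\in F:=\Fix T,
\end{equation}
where $F\neq\emptyset$, and with the \emph{orbits} $x^{k+1}=Tx^k$. This covers cyclic projections, the proximal point algorithm, and the Douglas--Rachford and Peaceman--Rachford methods.

Rates for \eqref{eq:prob} usually come from an error bound
\begin{equation}\label{eq:eb}
\dist(x,F)\le\psi(\norm{x-Tx}).
\end{equation}
For averaged operators, Borwein, Li and Tam \cite{BLT17} treated power functions $\psi$. Liu and Louren\c{c}o \cite{LL20,LL24} allowed $\psi$ to be regularly varying with index in $[0,1]$, a condition they call \emph{Karamata regularity}. They derived explicit upper bounds on $\dist(x^k,F)$ and proved that averaged operators definable in an $o$-minimal structure are always Karamata regular \cite[Theorems~3.7 and~5.5]{LL24}. Index one, which arises from the exponential cone \cite{LLP20}, gives \emph{almost linear} bounds, lying between all powers of $k$ and all geometric sequences.

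These results show that the \emph{estimates} have regular asymptotics. They leave open whether the \emph{errors} do, and what determines them. The answer cannot be read off \eqref{eq:eb}. For example, the map $x\mapsto i(1-|x|^2)x$ is nonexpansive near $0\in\mathbb{C}$ and satisfies \eqref{eq:eb} with $\psi(t)=t$, yet its errors have order $k^{-1/2}$. Averagedness does not remove the difficulty: two averaged operators with the same sharp error bound can have different almost linear rates (Remark~\ref{rem:compare}). In both cases the residual measures a rotation that brings the orbit no closer to $F$.

Exact rates are known in special situations, such as certain planar problems \cite{BDNP16} and alternating projections between a subspace and certain semialgebraic sets \cite{OSW21}. Converse results for operators of averaged type derive an error bound from a prescribed decrease at each step \cite{LTT17,LaL21}. For definable gradient flows there are finitely many characteristic scales \cite{KP06}, and non-oscillation is established in the recent preprint \cite{DJK26}. Those arguments use a potential, which is absent from \eqref{eq:prob}.

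Our approach is suggested by linear theory, where resolvent estimates at single frequencies determine decay rates \cite{BT10,NS20}. We test $T$ against ellipses that rotate at a single frequency. The main step shows that an orbit which stays for $t$ iterations at one scale produces such an ellipse with a defect of order $1/t$. This is a quantitative relative of the fact that nonexpansive dynamics is isometric on limit sets \cite{DS73}. Its proof averages the nonexpansiveness inequality along the orbit, as in nonlinear ergodic theory \cite{Ba75}, but with trigonometric weights. Since ellipses depend on finitely many parameters, the test is definable whenever $T$ is, although the orbits are not.

\subsection{Our contributions}
\begin{itemize}
\item[-] For any nonexpansive operator on $\R^n$ with a fixed point, we bound from both sides the time that orbits can spend at a given distance from $F$ (Theorem~\ref{theo:char}). This gives a necessary and sufficient condition for uniform power, logarithmic and similar rates (Corollary~\ref{col:char}).
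\item[-] For definable nonexpansive operators, we show that every convergent orbit is at least linearly convergent, or has an exact almost linear rate, or has an exact regularly varying rate. Only finitely many rates occur at each limit (Theorem~\ref{theo:exact}).
\item[-] For definable averaged operators satisfying \eqref{eq:eb} with a definable non-Lipschitz $\psi$, we determine the optimal rate (Theorem~\ref{theo:opt}). In the scale $t(\ln(1/t))^a$, the estimate of \cite{LL24} is optimal precisely when $a\le1$ (Corollary~\ref{col:log}).
\item[-] We extend the classification to quasi-cyclic projections onto definable convex sets (Theorem~\ref{theo:qc}) and find the exact rates in the exponential cone example of \cite{LL20,LL24} (Proposition~\ref{prop:exp}).
\end{itemize}
Here ``exact'' means up to constant factors in the error, or in its logarithm in the almost linear case. We make no finer distinction among orbits that converge at least linearly.

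Section~\ref{sec:pre} collects the background. Modes are studied in Section~\ref{sec:modes}, definable operators in Section~\ref{sec:def}, and Karamata regularity in Section~\ref{sec:kar}. Section~\ref{sec:app} contains the applications.

\section{Preliminaries}\label{sec:pre}
We write $\B_r$ for the closed ball of radius $r$ about $0$ and $P_S$ for the projection onto a closed convex set $S$. The unit circle of $\mathbb{C}$ is $\T$, and integrals over $\T$ use normalized arc length. The inner product is extended bilinearly to $\mathbb{C}^n$, with $\norm{w}^2=\ip{w}{\bar w}$. The relation $f\lesssim g$ means $f\le Cg$ for some constant $C$ and all small $r$, or all large $k$. We write $f\asymp g$ if $f\lesssim g\lesssim f$.

\paragraph{Nonexpansive operators.}
The set $F$ is closed and convex. Along an orbit, $\dist(x^k,F)$ and $\norm{x^k-z}$ are nonincreasing for each $z\in F$. If $x^k\to x^*$, then $x^*\in F$ and $\norm{x^*-z}\le\norm{x^k-z}$. Hence $\norm{x^k-x^*}\le2\dist(x^k,F)$, so the two measures of error are comparable. Also,
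\begin{equation}\label{eq:normal}
2\ip{x^k-x^*}{z-x^*}\le\norm{x^k-x^*}^2,\qquad z\in F.
\end{equation}
Thus every cluster point $e$ of $(x^k-x^*)/\norm{x^k-x^*}$ is \emph{normal} to $F$ at $x^*$, that is, $\ip{e}{z-x^*}\le0$ for all $z\in F$.

The operator $T$ is \emph{averaged} if, for some $\kappa>0$ and all $x,x'$,
\begin{equation}\label{eq:av}
\norm{Tx-Tx'}^2+\kappa\norm{(x-Tx)-(x'-Tx')}^2\le\norm{x-x'}^2.
\end{equation}
All orbits of an averaged operator with a fixed point converge.

\paragraph{Definable functions.}
``Definable'' refers to a fixed $o$-minimal structure on the real field, with real parameters allowed. We use the following facts, for which see \cite{Dri98,Miller94}.
\begin{enumerate}[(D1)]
\item First-order formulas in definable data describe definable sets. Every definable family of nonempty sets has a definable selection.
\item A definable function on $(0,a)$ is $C^1$, and constant or strictly monotone, near $0$. A definable property of $r$ holds for all small $r>0$ or fails for all small $r>0$.
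\item Either $\exp$ is definable, or every definable function that is positive near $0$ is asymptotic to some $cr^p$. In the second case the structure is \emph{polynomially bounded}. For semialgebraic functions, $p$ is rational.
\end{enumerate}
By (D2), definable functions have limits in $[-\infty,\infty]$ at $0$, and a positive one that tends to $0$ is increasing near $0$. If $f,g$ are definable and tend to $0$, with $g>0$, then $\lim f'/g'=\lim f/g$ by l'H\^opital's rule.

For positive definable $f$, the limit $\rho$ of $rf'(r)/f(r)$ is the \emph{index} of $f$. Integration gives $f(\tau r)/f(r)\to\tau^\rho$, locally uniformly in $\tau>0$ if $\rho$ is finite. So $f$ is regularly varying when $\rho$ is finite and rapidly varying otherwise \cite{BGT87}. The same applies at infinity.

\section{Rotating modes and convergence rates}\label{sec:modes}
In this section $T$ is only assumed to be nonexpansive, with $F\ne\emptyset$. Throughout the paper we set
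\[
J:=768\,n,\qquad \delta:=\frac1{1024\,n}.
\]

\begin{definition}[Modes]\label{def:mode}
A \emph{mode} is a pair $(y,\lambda)$, where $\lambda\in\T$ and $y:\T\to\R^n$ has the form
\[
y(\zeta)=h+\re(\zeta w),\qquad h\in\R^n,\ w\in\mathbb{C}^n.
\]
Let $z\in F$ and $T_zx:=T(z+x)-z$. The \emph{defect} of the mode at $z$ and at scale $r>0$ is
\[
\Delta_{z,r}(y,\lambda):=\max_{x\in\B_r,\ \zeta\in\T}\Big\{\norm{T_zx}^2-2\ip{T_zx}{y(\lambda\zeta)}-\norm{x}^2+2\ip{x}{y(\zeta)}\Big\}.
\]
We write $\Delta_r$ when $z=0$.
\end{definition}
Taking $x=0$ shows that the defect is nonnegative, and we interpret $r^2/0$ as $\infty$. For $z=0$, the defect is the least $\Delta$ such that
\begin{equation}\label{eq:defect}
\norm{Tx-y(\lambda\zeta)}^2-\norm{y(\lambda\zeta)}^2\le\norm{x-y(\zeta)}^2-\norm{y(\zeta)}^2+\Delta
\end{equation}
on $\B_r\times\T$. For constant $y$ it is a restricted gap function, close to Fitzpatrick's function \cite{Fi88}.

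Let $\norm{y}_\infty:=\max_\T\norm{y(\zeta)}$. Since $2\re(\zeta w)=y(\zeta)-y(-\zeta)$, the modes with $\norm{y}_\infty\le r$ form a compact set, and
\begin{equation}\label{eq:lip}
\norm{y(\zeta)-y(\zeta')}\le|\zeta-\zeta'|\,\norm{y}_\infty.
\end{equation}
The defect is continuous on this set.

\subsection{From orbits to modes}
Modes with small defect slow orbits down. Indeed, if $0\in F$ and $x^0\in\B_r$, summing the defining inequality along the orbit gives
\begin{equation}\label{eq:persist}
\norm{x^k}^2-2\ip{x^k}{y(\lambda^k)}\le\norm{x^0}^2-2\ip{x^0}{y(1)}+k\,\Delta_r(y,\lambda).
\end{equation}
The next lemma provides the converse.

\begin{lemma}[Extraction of a mode]\label{lem:extract}
Let $0\in F$ and $t\ge4J$. Suppose that an orbit satisfies $r/2\le\norm{x^k}\le r$ for $0\le k<t$. Then there are $l<t$ and a mode $(y,\lambda)$ with
\[
\norm{y}_\infty\le r,\qquad \ip{x^l}{y(1)}\ge2\delta r^2,\qquad \Delta_r(y,\lambda)\le10Jr^2/t.
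\]
\end{lemma}
\begin{proof}
Let $p$ be the largest even integer with $Jp\le t$, so that $p\ge t/(2J)$. The whole orbit lies in $\B_r$.

\emph{Step 1: a nearly stationary window.} For $m\ge0$, put $g_m(k):=\ip{x^k}{x^{k+m}}$ and
\[
V_m(k):=\norm{x^k}^2+\norm{x^{k+m}}^2+\norm{x^{k+m}-x^k}^2\in[0,6r^2].
\]
Each of the three terms is nonincreasing in $k$. Polarization therefore gives
\[
2|g_m(k)-g_m(k')|\le V_m(k)-V_m(k'),\qquad k\le k'.
\]
It follows that the oscillations of $g_m$ on the $J$ windows $\{jp,\ldots,(j+1)p-1\}$, $0\le j<J$, add up to at most $3r^2$. On one of these windows the oscillations $o_m$ satisfy
\begin{equation}\label{eq:osc}
\sum_{m=0}^{p-1}o_m\le3r^2p/J.
\end{equation}
After shifting indices, this window is $\{0,\ldots,p-1\}$.

\emph{Step 2: a large Fourier coefficient.} For $\lambda\in\T$, let
\[
\Pi(\lambda):=\Big\|\sum_{k<p}\lambda^{-k}x^k\Big\|^2=\sum_{|m|<p}a_{|m|}\lambda^m,\qquad a_m:=\sum_{k<p-m}g_m(k).
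\]
Numbers with oscillation at most $o_m$ have variance at most $o_m^2/4\le r^2o_m/2$. Hence
\[
a_m^2\ge(p-m)\sum_{k<p-m}g_m(k)^2-p^2r^2o_m/2.
\]
The Gram matrix of $x^0,\ldots,x^{p/2-1}$ has rank at most $n$ and trace at least $pr^2/8$. Its squared Frobenius norm is thus at least $p^2r^4/(64n)$. By Parseval's identity and \eqref{eq:osc},
\[
\int_\T\Pi^2\ge\sum_{k,l<p}(p-|k-l|)\ip{x^k}{x^l}^2-\frac{3p^3r^4}{J}
\ge\frac{p^3r^4}{128n}-\frac{p^3r^4}{256n}=\frac{p^3r^4}{256n}.
\]
Since $\Pi\ge0$ and $\int_\T\Pi=a_0\le pr^2$, we can fix $\lambda$ with $\Pi(\lambda)\ge p^2r^2/(256n)$.

\emph{Step 3: the mode.} Put $q_k(\zeta):=(1+\re(\zeta\lambda^{-k}))/(2p)\in[0,1/p]$ and
\[
y(\zeta):=\sum_{k<p}q_k(\zeta)x^k=h+\re(\zeta w),\quad h=\frac1{2p}\sum_{k<p}x^k,\quad w=\frac1{2p}\sum_{k<p}\lambda^{-k}x^k.
\]
The weights have sum at most $1$, so $\norm{y}_\infty\le r$. For $x\in\B_r$, nonexpansiveness gives
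\[
\norm{Tx}^2-2\ip{Tx}{x^{k+1}}-\norm{x}^2+2\ip{x}{x^k}\le\norm{x^k}^2-\norm{x^{k+1}}^2.
\]
Multiply by $q_k(\zeta)$ and sum over $k<p$. Then add the inequality $\norm{Tx}^2-\norm{x}^2\le0$ with the remaining weight $1-\sum_{k<p}q_k(\zeta)$. The resulting right-hand side is at most $r^2/p$. Moreover, $q_k(\zeta)=q_{k+1}(\lambda\zeta)$, so
\[
\sum_{k<p}q_k(\zeta)x^{k+1}=y(\lambda\zeta)+q_p(\lambda\zeta)x^p-q_0(\lambda\zeta)x^0,
\]
which is within $2r/p$ of $y(\lambda\zeta)$. We obtain $\Delta_r(y,\lambda)\le5r^2/p\le10Jr^2/t$. Finally,
\[
\frac1p\sum_{l<p}\ip{x^l}{y(\lambda^l)}=2\norm{h}^2+2\norm{w}^2\ge\frac{\Pi(\lambda)}{2p^2}\ge2\delta r^2.
\]
Choose $l$ with $\ip{x^l}{y(\lambda^l)}\ge2\delta r^2$ and replace $w$ by $\lambda^lw$. This changes neither $\norm{y}_\infty$ nor the defect.
\end{proof}

\subsection{A necessary and sufficient error bound}
Let $\mathfrak{B}$ be the family of closed balls of positive radius centered in $F$. For $B\in\mathfrak{B}$ and $r>0$, define
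\[
M_B(r):=\sup\Big\{\frac{r^2}{\Delta_{z,r}(y,\lambda)}\ \Big|\ z\in F\cap B,\ \norm{y}_\infty\le r,\ \dist(z+y(1),F)\ge\delta r\Big\},
\]
with $\sup\emptyset=0$. An upper bound on $M_B$ is an error bound for modes: it says that a mode with small defect lies close to $F$.

\begin{theorem}\label{theo:char}
There is a constant $C_*$, depending only on $n$, such that the following statements hold for all $B\in\mathfrak{B}$ and $r>0$.
\begin{enumerate}[$(i)$]
\item If $x^0\in B$ and $r/2\le\dist(x^k,F)\le r$ for $0\le k<t$, then $t\le C_*\max\{1,M_B(r)\}$.
\item For each integer $k$ with $1\le k<M_B(r)/C_*$, there is an orbit with $\dist(x^0,F\cap B)\le r$ and $\dist(x^k,F)\ge\delta r/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ Let $d_k:=\dist(x^k,F)$, $Q:=4/\delta^2$ and $t':=\lfloor t/Q\rfloor$. If $t'<4J$, then $t<4JQ$, so assume that $t'\ge4J$. Among $Q$ consecutive blocks of $t'$ indices, there is one on which $d_k^2$ drops by at most $(\delta r/2)^2$. Let $a$ be its first index and let $z:=P_F(x^a)$. Both $T$ and $P_F$ map $B$ into itself, so $z\in B$.

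On this block, $r/2\le\norm{x^k-z}\le d_a\le r$. Lemma~\ref{lem:extract}, applied to $T_z$, gives an index $l$ in the block and a mode with
\[
\norm{y}_\infty\le r,\qquad\ip{x^l-z}{y(1)}\ge2\delta r^2,\qquad\Delta_{z,r}(y,\lambda)\le10Jr^2/t'.
\]
For $z':=P_F(x^l)$ we have $\norm{z-z'}^2\le\norm{x^l-z}^2-d_l^2\le(\delta r/2)^2$. Since $x^l-z'$ is normal to $F$ at $z'$,
\begin{align*}
r\dist(z+y(1),F)&\ge\ip{x^l-z'}{z+y(1)-z'}\\
&=\ip{x^l-z}{y(1)}+\ip{z-z'}{y(1)}+\ip{x^l-z'}{z-z'}\ge\delta r^2.
\end{align*}
The mode is therefore admissible for $M_B(r)$, and $t\le2Qt'\le20JQ\,M_B(r)$.

$(ii)$ Take an admissible mode with defect at most $r^2/(C_*k)$. Translate so that $z=0$, and let $x^0:=y(1)$. Given an integer $P\ge1$, the pigeonhole principle provides $1\le j\le P$ with $|\lambda^{jk}-1|\le2\pi/P$. By \eqref{eq:lip}, the point $y':=y(\lambda^{jk})$ is within $2\pi r/P$ of $y(1)$. By \eqref{eq:persist},
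\[
\norm{x^{jk}-y'}^2\le\norm{y'}^2-\norm{y(1)}^2+Pr^2/C_*\le(4\pi/P+P/C_*)\,r^2.
\]
Choose $P$, and then $C_*$, large in terms of $\delta$, so that $\norm{x^{jk}-y(1)}\le\delta r/2$. Then $\dist(x^k,F)\ge\dist(x^{jk},F)\ge\delta r/2$.
\end{proof}

\begin{corollary}\label{col:char}
Let $N$ be a decreasing bijection of $(0,\infty)$ such that $N(r/2)\ge qN(r)$ for some $q>1$ and all $r$. The following statements are equivalent.
\begin{enumerate}[$(a)$]
\item For each $B\in\mathfrak{B}$ there is $C$ with $\dist(T^kx,F)\le CN^{-1}(k)$ for all $x\in B$ and $k\ge1$.
\item For each $B\in\mathfrak{B}$ there is $C$ with $M_B(r)\le N(r/C)$ for $0<r\le\diam B$.
\end{enumerate}
\end{corollary}
\begin{proof}
The function $N$ is bounded away from zero on bounded intervals, and $q^jN(r)\le N(2^{-j}r)$. On such intervals, additive and multiplicative constants can thus be absorbed by contracting the argument of $N$.

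Assume $(a)$, and apply it to the concentric ball with three times the radius of $B$. Every $k$ as in Theorem~\ref{theo:char}$(ii)$ then satisfies $k\le N(\delta r/(2C))$. So $M_B(r)\le C_*(1+N(\delta r/(2C)))$, which gives $(b)$.

Assume $(b)$, and let $d:=\dist(T^kx,F)>0$. Apply Theorem~\ref{theo:char}$(i)$ at the scales $2^jd\le\diam B$ with $j\ge1$. We get $k\le C'\sum_{j\ge1}q^{-j}N(d/C)\le N(d/C'')$, which gives $(a)$.
\end{proof}
The choices $N(r)=r^{-1/p}$ and $N(r)=e^{1/r}-1$ characterize the rates $O(k^{-p})$ and $O(1/\ln k)$.

\section{Exact rates for definable operators}\label{sec:def}
Theorem~\ref{theo:char} concerns the worst orbit at one scale. We now follow a single orbit through all scales.

\subsection{Profiles}
\begin{definition}[Profiles]
A \emph{profile} is a definable function $N:(0,a]\to[1,\infty)$, with $a\le1$, that is identically $1$ or is continuous, decreasing and unbounded. A nonincreasing sequence $r_k\to0$ \emph{has profile $N$} if there is $C\ge2$ such that, for all small $r>0$,
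\begin{equation}\label{eq:upper}
\#\{k\mid r/2\le r_k\le r\}\le CN(r/C)
\end{equation}
and, unless $N\equiv1$,
\begin{equation}\label{eq:lower}
\#\{k\mid r/C\le r_k\le r\}\ge N(Cr)/C.
\end{equation}
\end{definition}
Only the germ of $N$ at $0$ matters. By (D2), a positive definable function that is finite and unbounded near $0$ restricts to a profile.

\begin{lemma}[Profiles and rates]\label{lem:rates}
Suppose that $(r_k)$ has profile $N$.
\begin{enumerate}[$(i)$]
\item If $N\equiv1$, then $r_k=O(q^k)$ for some $q\in(0,1)$.
\item If $N$ is unbounded and has index $0$, then $\ln(1/r_k)\asymp L(k)$, where $L$ is the inverse of $s\mapsto sN(e^{-s})$. The function $L$ is definable and regularly varying with index in $[0,1]$. It satisfies $\ln k=o(L(k))$ and $L(k)=o(k)$.
\item If $N$ has index $\rho\in[-\infty,0)$, then $r_k\asymp N^{-1}(k)$, and $N^{-1}$ is regularly varying with index $1/\rho$.
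\end{enumerate}
The upper bounds on $r_k$ in these statements require only \eqref{eq:upper}.
\end{lemma}
\begin{proof}
We may assume that all $r_k$ are positive, since otherwise \eqref{eq:lower} fails and the upper bounds are trivial. Let $\sigma(r):=\#\{k\mid r_k\ge r\}$ and $\Phi(r):=\int_r^aN(u)\,du/u$. Summing \eqref{eq:upper} over the scales $2^jr$ gives $\sigma(r)\lesssim\Phi(r/C)$. Summing \eqref{eq:lower} over the scales $C^jr$ counts each index at most twice and gives $\Phi(C^2r)\lesssim\sigma(r)$. As $\sigma(2r_k)\le k<\sigma(r_k)$, we may enlarge $C$ so that, for large $k$,
\begin{equation}\label{eq:Phi}
\Phi(Cr_k)/C\le k\le C\Phi(r_k/C).
\end{equation}
The second inequality uses only \eqref{eq:upper}, and it implies $(i)$.

In case $(ii)$, $\exp$ is definable by (D3). Put $\Lambda(s):=sN(e^{-s})$. For large $s$ we have $\Lambda(s/2)\le\Phi(e^{-s})\le\Lambda(s)$ and $C\Lambda(s)\le\Lambda(Cs)$. With $s_k:=\ln(1/r_k)$, \eqref{eq:Phi} therefore gives $\Lambda(s_k/(3C))\le k\le\Lambda(2Cs_k)$, so $s_k\asymp L(k)$. The function $L$ increases and $L(k)/k$ decreases to $0$, which places its index in $[0,1]$. Also $\ln\Lambda(s)=o(s)$, because $N$ has index $0$. This gives $\ln k=o(L(k))$.

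In case $(iii)$, there is $q>1$ with $N(r/2)\ge qN(r)$ for small $r$. Thus $N(2r)\lesssim\Phi(r)\lesssim N(r)$, and \eqref{eq:Phi} gives $N(C'r_k)\le k\le N(r_k/C')$. The index of $N^{-1}$ follows by differentiation.
\end{proof}

The next lemma rules out indefinite switching between profiles.

\begin{lemma}[Selection of a profile]\label{lem:select}
Let $N_j:(0,\infty)\to(0,\infty]$ be finitely many definable functions, and let $C,K\ge2$ and $\bar r>0$. Suppose that a nonincreasing sequence $r_k\to0$ satisfies the following condition.
\begin{itemize}
\item[{\rm(A)}] If $r\le\bar r$ and $r/2\le r_k\le r$ on a set $I$ of $t\ge C$ consecutive indices, then there are $l\in I$ and $j$ such that
\[
t\le CN_j(r)\qquad\text{and}\qquad r_{l+k}\ge r/C\ \text{ for }\ 0\le k\le N_j(Kr)/C.
\]
\end{itemize}
Then the following statements hold.
\begin{enumerate}[$(a)$]
\item Let $N$ be an unbounded profile and $D\ge2$. There is $\hat r>0$, depending only on $N,D,C,K,\bar r$ and the $N_j$, with this property: if
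\[
\#\{k\mid r/D\le r_k\le r\}\ge N(Dr)/D
\]
for one $r\le\hat r$, then \eqref{eq:lower} holds, with some constant, for all small $r$.
\item The sequence $(r_k)$ has profile $1$ or has one of the $N_j$ as a profile.
\end{enumerate}
\end{lemma}
\begin{proof}
$(a)$ Call $j$ \emph{slow} if there is $A\ge1$ with $N_j(r)\ge N(Ar)/A$ for all small $r$. One constant $A$ serves for all slow $j$, and we put $D_0:=2ACK$. If $j$ is not slow, (D2) shows that for every $A'\ge1$,
\begin{equation}\label{eq:fast}
N_j(r)<N(A'r)/A'\quad\text{for all small }r.
\end{equation}
A \emph{$D$-stay at scale $r$} will mean a set of at least $N(Dr)/D$ consecutive indices on which $r/D\le r_k\le r$.

Consider such a stay with $r$ small. The interval $[r/D,r]$ is covered by at most $D$ intervals $[r'/2,r']$ with $r/D\le r'\le r$. One of them contains $r_k$ for $t\ge N(D^2r')/D^2$ consecutive indices of the stay. Since $N$ is unbounded, $t\ge C$, and (A) provides $l$ and $j$. Now $N_j(r')\ge N(D^2r')/(CD^2)$, so \eqref{eq:fast} with $A'=CD^2$ forces $j$ to be slow. The second conclusion of (A) then gives a $D_0$-stay at scale $r'$ that begins at $l+1$. The smallness of $r$ needed here depends only on the data listed in $(a)$.

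Choose $\hat r$ so that this step applies for both $D$ and $D_0$, and repeat it. We obtain $D_0$-stays with strictly increasing first indices. Their scales tend to $0$ because $r_k\to0$, and the ratio of consecutive scales lies in $[1/D_0,1]$. For each small $r$, one of the scales thus belongs to $[r/D_0,r]$. This gives \eqref{eq:lower} with the constant $D_0^2$.

$(b)$ Let $\mathcal{J}$ be the set of those $j$ that occur in the conclusion of (A) for arbitrarily small $r$. For small $r$, no other $j$ occurs. If $j\in\mathcal{J}$, then $N_j$ is finite near $0$, by (D2) and because $r_k\to0$. If $\mathcal{J}$ is empty or all these $N_j$ are bounded near $0$, then (A) shows that $(r_k)$ has profile $1$. Otherwise, by (D2), one of them, say $N$, is the largest near $0$. The first conclusion of (A) gives \eqref{eq:upper}. The second gives the hypothesis of $(a)$, with $D=\max\{C,K\}$, at arbitrarily small scales. Hence \eqref{eq:lower} holds as well.
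\end{proof}

\subsection{Classification of the rates}
\begin{theorem}[Exact rates]\label{theo:exact}
Let $T:\R^n\to\R^n$ be nonexpansive and definable, and let $x^*\in F$. There is a finite set of profiles, of cardinality bounded in terms of $n$, such that $r_k:=\norm{x^k-x^*}$ has one of them for every orbit converging to $x^*$. In particular, each such orbit satisfies exactly one of the following.
\begin{enumerate}[$(i)$]
\item $r_k=O(q^k)$ for some $q\in(0,1)$.
\item $\ln(1/r_k)\asymp L(k)$, where $L$ is definable and regularly varying with index in $[0,1]$, $\ln k=o(L(k))$ and $L(k)=o(k)$.
\item $r_k\asymp R(k)$, where $R$ is definable and regularly varying with index in $(-\infty,0]$.
\end{enumerate}
The functions $L$ and $R$ belong to a finite list that depends only on $T$ and $x^*$.
\end{theorem}
\begin{proof}
Translate so that $x^*=0$. Let $U$ be a maximal $\delta/4$-separated set of unit vectors normal to $F$ at $0$. Its cardinality is bounded in terms of $n$. For $e\in U$, define
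\begin{equation}\label{eq:Ne}
N_e(r):=\max\Big\{\frac{r^2}{\Delta_r(y,\lambda)}\ \Big|\ \norm{y}_\infty\le r,\ \ip{e}{y(1)}\ge\delta r\Big\}\in(0,\infty].
\end{equation}
The maximum is attained by compactness. Modes are described by $3n+2$ real parameters, so $N_e$ is definable by (D1).

An orbit that reaches $0$ has profile $1$. For any other orbit converging to $0$, we verify (A) with $C:=16/\delta^2$ and $K:=2/\delta$. By \eqref{eq:normal}, there is $\bar r>0$ such that $x^l/\norm{x^l}$ is within $\delta/2$ of $U$ whenever $r_l\le\bar r$.

Let $r$, $I$ and $t$ be as in (A). Lemma~\ref{lem:extract} gives $l\in I$ and a mode with $\ip{x^l/r_l}{y(1)}\ge2\delta r$. Choose $e\in U$ within $\delta/2$ of $x^l/r_l$. The mode is admissible in \eqref{eq:Ne}, so $t\le10JN_e(r)\le CN_e(r)$.

Next, let $(y,\lambda)$ be a mode attaining $N_e(Kr)$. Then $\ip{x^l/r_l}{y(1)}\ge\delta Kr/2=r$. For $k\le N_e(Kr)/C$, inequality \eqref{eq:persist} at scale $Kr$ gives
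\[
2Kr\,r_{l+k}\ge2\ip{x^{l+k}}{y(\lambda^k)}\ge2r\,r_l-r_l^2-\frac{K^2r^2}{C}\ge\frac{3r^2}{4}-\frac{r^2}{4}.
\]
Thus $r_{l+k}\ge\delta r/8\ge r/C$, and (A) holds. Lemma~\ref{lem:select} shows that the profile is $1$ or some $N_e$, and Lemma~\ref{lem:rates} gives the rates. The three cases exclude each other by the stated growth properties of $L$ and $R$.
\end{proof}

\begin{corollary}\label{col:poly}
Let $T$ be nonexpansive and definable.
\begin{enumerate}[$(a)$]
\item If the structure is polynomially bounded, each convergent orbit converges at least linearly or satisfies $\norm{x^k-x^*}\asymp k^{-p}$ for some $p>0$. If $T$ is semialgebraic, then $p$ is rational.
\item Suppose that $F=\{x^*\}$ and that all orbits converge. Write $M$ for $M_B$, which does not depend on $B$. If $M$ is bounded near $0$, all orbits converge at least linearly. Otherwise $M$ is a profile, the errors of every orbit satisfy \eqref{eq:upper} with $N=M$, and those of some orbit have profile $M$.
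\end{enumerate}
\end{corollary}
\begin{proof}
Item $(a)$ follows from (D3). In $(b)$, Dini's theorem makes the convergence uniform on balls, so the definable function $M$ is finite by Theorem~\ref{theo:char}$(ii)$. The upper bounds follow from Theorem~\ref{theo:char}$(i)$. Every unit vector is normal to $F$, so (A) holds with the same data for all orbits. If $M$ is unbounded near $0$, then for every small $r$, Theorem~\ref{theo:char}$(ii)$ gives an orbit satisfying the hypothesis of Lemma~\ref{lem:select}$(a)$ with $N=M$ and $D=\max\{2C_*,2/\delta\}$. It remains to take $r\le\hat r$.
\end{proof}

\section{Optimal rates under Karamata regularity}\label{sec:kar}
We return to the error bound \eqref{eq:eb}. For a definable averaged operator, $\psi$ can be chosen definable on any bounded set; see the proof of \cite[Theorem~5.5]{LL24}. If $\psi(t)=O(t)$, convergence is linear \cite{BLT17}. So let $\psi$ be definable, continuous and increasing near $0$, with $\psi(0)=0$ and $t=o(\psi(t))$. Define
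\begin{equation}\label{eq:gamma}
\omega(r):=\frac{\psi^{-1}(r)}{r},\qquad\gamma_\psi(r):=\omega(r)^2+\omega(r)-\omega(r/2).
\end{equation}
The function $\omega$ is increasing near $0$ and tends to $0$. Hence $1/\gamma_\psi$ is an unbounded profile, and we will show that it is the worst one. First we turn a mode into an approximately invariant loop, using a resolvent. We denote the norm of $L^2(\T;\R^n)$ by $\norm{\cdot}_2$.

\begin{lemma}\label{lem:loop}
Let $0\in F$ and $\beta,\eta>0$. Suppose that $\norm{y}_\infty\le r$ and $\Delta_r(y,\lambda)\le\beta r^2$. Then there is a continuous $\xi:\T\to\B_r$ with
\[
\norm{\xi-y}_2\le\eta r,\qquad\norm{T\xi-\xi(\lambda\,\cdot)}_2\le\frac{\beta r}{2\eta}.
\]
If $y$ is constant, so is $\xi$.
\end{lemma}
\begin{proof}
Let $\mu:=\beta/(2\eta^2)$. The contraction principle gives a unique continuous $\xi:\T\to\B_r$ with
\[
(1+\mu)\,\xi(\lambda\zeta)=T\xi(\zeta)+\mu\,y(\lambda\zeta),
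\]
and $\xi$ is constant if $y$ is. For $u:=\xi-y$ we have $T\xi(\zeta)-y(\lambda\zeta)=(1+\mu)u(\lambda\zeta)$. Put $x=\xi(\zeta)$ in \eqref{eq:defect} and integrate. By rotation invariance, $((1+\mu)^2-1)\norm{u}_2^2\le\beta r^2$, so $\norm{u}_2\le\eta r$. The second estimate follows from $T\xi(\zeta)-\xi(\lambda\zeta)=\mu u(\lambda\zeta)$.
\end{proof}

\begin{theorem}[The optimal rate]\label{theo:opt}
Let $\psi$ be as above.
\begin{enumerate}[$(i)$]
\item Let $T$ be definable and averaged, let $x^k\to x^*$ be an orbit, and suppose that \eqref{eq:eb} holds near $x^*$. Then $r_k=\norm{x^k-x^*}$ satisfies \eqref{eq:upper} with $N=1/\gamma_\psi$. Consequently, it obeys the upper bound of Lemma~\ref{lem:rates} for this profile.
\item There is a definable averaged operator on $\R^2$, with $F=\{0\}$, that satisfies \eqref{eq:eb} near $0$ and for which the errors of every nonzero orbit have profile $1/\gamma_\psi$.
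\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ Let $x^*=0$. By the proof of Theorem~\ref{theo:exact}, we may assume that the profile is an unbounded function $N_e$, where $e$ is a unit normal to $F$ at $0$. In particular, $\dist(x,F)\ge\ip{e}{x}$ for all $x$. Put $\gamma:=1/N_e$ and $\tilde\omega(r):=\omega(\delta r/2)$. It suffices to prove
\begin{equation}\label{eq:goal}
\tilde\omega(r)^2+\tilde\omega(r)-\tilde\omega(r/2)\lesssim\gamma(r).
\end{equation}
This certainly holds if $\tilde\omega\lesssim\gamma$.

By (D1), there is a definable family of modes $(y_r,\lambda_r)$ attaining \eqref{eq:Ne}. Write $y_r(\zeta)=h_r+\re(\zeta w_r)$ and $\theta(r):=|1-\lambda_r|$. By (D2), $w_r/r$ has a limit $w_0$ as $r\to0$.

\emph{Step 1: the error bound.} Suppose that a constant mode $(v,1)$ satisfies $\norm{v}\le r$, $\ip{e}{v}\ge3\delta r/4$ and $\Delta_r(v,1)\le\beta r^2$. Lemma~\ref{lem:loop}, with $\eta=\delta/4$, gives a point $\xi\in\B_r$ with $\dist(\xi,F)\ge\delta r/2$ and $\norm{\xi-T\xi}\le2\beta r/\delta$. For small $r$, \eqref{eq:eb} then yields $\tilde\omega(r)\le4\beta/\delta^2$.

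By \eqref{eq:lip}, we may take $v=y_r(1)$ and $\beta=\gamma+2\theta$. Therefore
\begin{equation}\label{eq:step1}
\tilde\omega\lesssim\gamma+\theta.
\end{equation}
Averaging over $\zeta=\pm1$ in Definition~\ref{def:mode} also gives $\Delta_r(h_r,1)\le\gamma r^2$. If $w_0=0$, we may thus take $v=h_r$ and $\beta=\gamma$, and \eqref{eq:goal} follows. From now on, $w_0\ne0$.

Let $\xi_r$ be given by Lemma~\ref{lem:loop} for $(y_r,\lambda_r)$, with $\beta=\gamma(r)$ and $\eta=\norm{w_0}/20$. Put
\[
\varepsilon_r:=T\xi_r-\xi_r(\lambda_r\,\cdot),\qquad c_r:=\int_\T\bar\zeta\,\xi_r(\zeta).
\]
Then $\norm{\varepsilon_r}_2\lesssim\gamma(r)r$ and $\norm{c_r-w_r/2}\le\eta r$. So $\norm{c_r/r-w_0/2}\le\norm{w_0}/10$ for small $r$, which implies
\begin{equation}\label{eq:coef}
r\lesssim\norm{c_r},\qquad r^2\lesssim|\ip{c_r}{\overline{c_{r/2}}}|.
\end{equation}

\emph{Step 2: rotation forces damping.} Apply \eqref{eq:av} to $\xi_r(\zeta)$ and $0$, and integrate. This gives
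\[
\kappa\norm{\xi_r-T\xi_r}_2^2\le\norm{\xi_r(\lambda_r\,\cdot)}_2^2-\norm{T\xi_r}_2^2\le2r\norm{\varepsilon_r}_2\lesssim\gamma r^2.
\]
The first Fourier coefficient of $\xi_r(\lambda_r\,\cdot)-\xi_r$ is $(\lambda_r-1)c_r$. Hence
\[
\theta\norm{c_r}\le\norm{\xi_r-T\xi_r}_2+\norm{\varepsilon_r}_2\lesssim\sqrt\gamma\,r,
\]
and \eqref{eq:coef} gives
\begin{equation}\label{eq:step2}
\theta^2\lesssim\gamma.
\end{equation}

\emph{Step 3: a change of frequency forces damping.} On $\T^2$, let
\[
H(\zeta,\zeta'):=\norm{\xi_r(\zeta)-\xi_{r/2}(\zeta')}^2,\qquad H^+(\zeta,\zeta'):=H(\lambda_r\zeta,\lambda_{r/2}\zeta').
\]
Nonexpansiveness gives
\[
H^+-H\le4r\big(\norm{\varepsilon_r(\zeta)}+\norm{\varepsilon_{r/2}(\zeta')}\big).
\]
The left-hand side has integral zero, so its $L^1$ norm is at most twice the integral of the right-hand side. As $\gamma(r/2)\le\gamma(r)$, this norm is $O(\gamma(r)r^2)$. On the other hand,
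\[
\iint_{\T^2}\bar\zeta\zeta'\,(H^+-H)=-2\big(\lambda_r\overline{\lambda_{r/2}}-1\big)\ip{c_r}{\overline{c_{r/2}}}.
\]
By \eqref{eq:coef},
\begin{equation}\label{eq:step3}
\theta(r)-\theta(r/2)\le|\lambda_r-\lambda_{r/2}|\lesssim\gamma(r).
\end{equation}

\emph{Step 4: conclusion.} If $\theta\le\gamma$ near $0$, then \eqref{eq:step1} gives $\tilde\omega\lesssim\gamma$. Otherwise $\theta>\gamma$ near $0$ by (D2), and \eqref{eq:step1} gives $\theta\ge2c\tilde\omega$ for some $c>0$. The definable function $\theta-c\tilde\omega$ is then positive, and it tends to $0$ by \eqref{eq:step2}. It is therefore increasing near $0$, so
\[
c\big(\tilde\omega(r)-\tilde\omega(r/2)\big)\le\theta(r)-\theta(r/2).
\]
Now \eqref{eq:step2} and \eqref{eq:step3} imply \eqref{eq:goal}.

$(ii)$ Identify $\R^2$ with $\mathbb{C}$ and write $r=|x|$. We construct a definable $C^1$ map $A$ on a small disc $\B_b$, with $A(0)=0$, such that
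\begin{equation}\label{eq:A}
\norm{A'(x)u}^2\le\ip{A'(x)u}{u},\qquad|A(x)|\ge\omega(r)r,\qquad1-\frac{|x-A(x)|}{r}\asymp\gamma_\psi(r).
\end{equation}

If $\omega$ has positive or infinite index, then $\gamma_\psi\asymp\omega$, and we take $A(x):=\omega(r)x$. Its Jacobian is symmetric, with eigenvalues $\omega(r)$ and $(\psi^{-1})'(r)$. Both are nonnegative and tend to $0$, so \eqref{eq:A} holds.

Suppose now that $\omega$ has index $0$, and put $f:=r\omega'$ and $g:=\omega^2+f$. Both are positive and $o(\omega)$. By l'H\^opital's rule, $rf'=o(f)$ and $rg'=o(f)$. Thus $f$ has index $0$, so $\omega(r)-\omega(r/2)=\int_{r/2}^rf(u)\,du/u\asymp f(r)$, and $g\asymp\gamma_\psi$. Take
\[
A(x):=\big(2g(r)+i\omega(r)\big)x.
\]
In the orthonormal frame $(x/r,\,ix/r)$, its Jacobian is
\[
\begin{pmatrix}2g+2rg'&-\omega\\ \omega+f&2g\end{pmatrix}.
\]
This matrix has norm $(1+o(1))\omega$. Since $g'\ge0$, its quadratic form is at least $(2g-f/2)\norm{u}^2\ge\frac32\omega^2\norm{u}^2$. Moreover,
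\[
|x-A(x)|^2/r^2=(1-2g)^2+\omega^2\in[1-4g,\,1-2g]
\]
for small $r$. So \eqref{eq:A} holds again.

In either case, integration along segments and Jensen's inequality give
\[
\norm{A(x)-A(x')}^2\le\ip{A(x)-A(x')}{x-x'},\qquad x,x'\in\B_b.
\]
Thus $I-A$ satisfies \eqref{eq:av} on $\B_b$ with $\kappa=1$, as does $P_{\B_b}$ on $\R^2$. Their composition $T:=(I-A)P_{\B_b}$ satisfies \eqref{eq:av} with $\kappa=1/2$. For small $b$, \eqref{eq:A} shows that $F=\{0\}$, that \eqref{eq:eb} holds on $\B_b$, and that nonzero orbits never reach $0$. A step starting in $r/2\le|x|\le r$ lowers $\ln|x|$ by an amount between $c\gamma_\psi(r/2)$ and $C\gamma_\psi(r)$. This gives \eqref{eq:upper} and \eqref{eq:lower} for $N=1/\gamma_\psi$.
\end{proof}

\begin{corollary}[A transition at the entropic error bound]\label{col:log}
Let $T$ be averaged and definable in a structure containing $\exp$. Suppose that \eqref{eq:eb} holds near the limit $x^*$ of an orbit with $\psi(t)=Ct(\ln(1/t))^a$, where $a>0$. Then there is $c>0$ such that, for large $k$,
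\[
\norm{x^k-x^*}\le\exp(-ck^{p}),\qquad p=\begin{cases}1/(2a+1)&\text{if }a\le1,\\ 1/(a+2)&\text{if }a\ge1.\end{cases}
\]
For every $a>0$, the exponent $p$ is attained by such an operator on $\R^2$.
\end{corollary}
\begin{proof}
With $s=\ln(1/r)$ we have $\omega\asymp s^{-a}$, and $r\omega'\asymp s^{-a-1}$ by l'H\^opital's rule. Hence $1/\gamma_\psi\asymp s^{\min\{2a,a+1\}}$. Apply Theorem~\ref{theo:opt} and Lemma~\ref{lem:rates}$(ii)$.
\end{proof}

\begin{remark}[Comparison with earlier estimates]\label{rem:compare}
For one operator, \cite[Theorem~3.7]{LL24} corresponds to the profile $1/\omega^2$ and does not require definability. In Corollary~\ref{col:log} it gives the exponent $1/(2a+1)$, which is optimal among definable operators exactly when $a\le1$. For $\psi(t)=Ct^\rho$ with $\rho<1$, we have $\gamma_\psi\asymp\omega$, and the rate $k^{-\rho/(2-2\rho)}$ of \cite{BLT17} becomes $k^{-\rho/(1-\rho)}$.

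Even a sharp error bound does not determine an almost linear rate. For $\psi$ as in Corollary~\ref{col:log}, both maps $A$ in the proof above give averaged operators with $|x-Tx|\asymp\psi^{-1}(|x|)$. The radial one has exponent $1/(a+1)$, while the spiral one has the smaller exponent $p$.
\end{remark}

\section{Applications and examples}\label{sec:app}
\subsection{Quasi-cyclic projection methods}
Let $\Cs_1,\ldots,\Cs_m\subseteq\R^n$ be closed convex sets with nonempty intersection $\Cs$. As in \cite{BLT17,LL24}, consider
\begin{equation}\label{eq:qc}
x^{k+1}=\sum_{i=1}^mw_i^kP_{\Cs_i}(x^k),\qquad w_i^k\ge0,\quad\sum_{i=1}^mw_i^k=1.
\end{equation}
We assume that the positive weights are at least some $\nu>0$, and that each $i$ has positive weight at least once in any $s$ consecutive steps. The weights need not be periodic.

\begin{theorem}\label{theo:qc}
Let the $\Cs_i$ be definable and let $x^*\in\Cs$. There is a finite set of profiles, depending only on the sets and on $x^*$, such that $\norm{x^k-x^*}$ has one of them for every sequence \eqref{eq:qc} converging to $x^*$. In particular, the alternatives of Theorem~\ref{theo:exact} apply.
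\end{theorem}
\begin{proof}
Let $x^*=0$ and $G(v):=\max_i\dist^2(v,\Cs_i)$. Take $U$ as in the proof of Theorem~\ref{theo:exact}, with $\Cs$ in place of $F$, and define
\begin{equation}\label{eq:NeG}
N_e(r):=\max\{r^2/G(v)\mid\norm{v}\le r,\ \ip{e}{v}\ge\delta r\},\qquad e\in U.
\end{equation}
With $d_i(x):=\dist(x,\Cs_i)$, the projection inequality gives
\[
\norm{P_{\Cs_i}(x)-v}^2\le\norm{x-v}^2-d_i(x)^2+2d_i(x)d_i(v)\le\norm{x-v}^2+G(v).
\]
By convexity, $\norm{x^{k+1}-v}^2\le\norm{x^k-v}^2+G(v)$. This yields \eqref{eq:normal} for $z\in\Cs$. It also yields \eqref{eq:persist} for $y\equiv v$, with $G(v)$ in place of the defect.

Taking $v=0$ in the projection inequality, we also get
\[
\norm{x^j}^2-\norm{x^{j+1}}^2\ge\sum_iw_i^jd_i(x^j)^2\ge\norm{x^{j+1}-x^j}^2.
\]
Given $i$ and $k$, choose $j\in[k,k+s)$ with $w_i^j\ge\nu$. From $d_i(x^k)\le d_i(x^j)+\norm{x^j-x^k}$ we obtain
\[
G(x^k)\le(\nu^{-1/2}+s^{1/2})^2\big(\norm{x^k}^2-\norm{x^{k+s}}^2\big).
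\]
Let $r$, $I$ and $t$ be as in (A). Summing over $I$ gives $l\in I$ with $G(x^l)\le C'r^2/t$, where $C'$ depends only on $\nu$ and $s$. For small $r$, some $e\in U$ is within $\delta/2$ of $x^l/\norm{x^l}$. Then $v=x^l$ is admissible in \eqref{eq:NeG}, so $t\le C'N_e(r)$. The second conclusion of (A) follows from \eqref{eq:persist} exactly as in Theorem~\ref{theo:exact}. Lemma~\ref{lem:select} now applies with $C=\max\{C',16/\delta^2\}$ and $K=2/\delta$.
\end{proof}

\subsection{The exponential cone}
Let $\Cs_1$ be the closure of $\{x\in\R^3\mid x_2>0,\ x_3\ge x_2e^{x_1/x_2}\}$, and let $\Cs_2:=\{x\mid x_2=0\}$. Both are definable in the real exponential field, and $\Cs=\{x\mid x_1\le0,\ x_2=0,\ x_3\ge0\}$. On each bounded set, the entropic error bound
\begin{equation}\label{eq:ent}
\dist(x,\Cs)\le C\,d\ln(1/d),\qquad d:=\max_i\dist(x,\Cs_i),
\end{equation}
holds for small $d>0$ \cite[Section~4.2.1]{LLP20}. In \cite[Section~4.1]{LL24}, the resulting upper estimate for alternating projections is shown to be faster than any power and slower than $\sqrt k\,c^{-\sqrt k}$ for some $c>1$. We determine the errors themselves.

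\begin{proposition}\label{prop:exp}
For these sets, every sequence \eqref{eq:qc} converges at least linearly or satisfies $\ln(1/\dist(x^k,\Cs))\asymp k^{1/3}$. The second case occurs for alternating projections started at $(\epsilon,0,1)$ with $0<\epsilon<1$.
\end{proposition}
\begin{proof}
The sequence converges to some $x^*\in\Cs$ by \cite[Theorem~3.7]{LL24}. We compute the functions \eqref{eq:NeG}, with the origin moved to $x^*$. If $x^*=0$, they are constant by homogeneity. If $x_1^*<0$, then $\dist(x,\Cs)\le|x_2|+\max\{-x_3,0\}\le2d$ near $x^*$, so they are bounded near $0$.

Now let $x^*=(0,0,b)$ with $b>0$. The unit normals satisfy $e_1\ge0$ and $e_3=0$. If $e_1<\delta$, every admissible $v$ has $|v_2|\ge(\delta-e_1)r$, so $N_e$ is bounded. If $e_1\ge\delta$, then $v=(r,0,0)$ is admissible. For small $r$,
\begin{equation}\label{eq:point}
\big(r,\ 2r/\ln(1/r),\ b\big)\in\Cs_1,
\end{equation}
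so $N_e(r)\ge(\ln r)^2/4$. Conversely, admissible vectors satisfy $\dist(x^*+v,\Cs)\ge\delta r$, and \eqref{eq:ent} gives $N_e(r)\lesssim(\ln r)^2$. Theorem~\ref{theo:qc} and Lemma~\ref{lem:rates} prove the first assertion.

The alternating projections from $(\epsilon,0,1)$ stay within $\epsilon$ of $(0,0,1)$, so their third coordinates are at least $1-\epsilon$. Their first coordinates stay positive. Indeed, let $x=(x_1,0,x_3)$ with $x_1,x_3>0$. For small $u>0$, the point $(u\ln(x_3/u),u,x_3)\in\Cs_1$ is at distance less than $x_1$ from $x$. Hence $P_{\Cs_1}(x)$ has positive first coordinate, and $P_{\Cs_2}$ does not change that coordinate. Finally, \eqref{eq:point} holds uniformly for $b\ge1-\epsilon$, so projecting an iterate onto $\Cs_1$ changes $x_1$ by $o(x_1)$. The ratio of successive first coordinates therefore tends to $1$, which excludes linear convergence.
\end{proof}

\end{document}
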